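# The perturbation norm decides how many tasks adversarial latent reconstruction can miss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear probe guarantees in self-supervised learning (SSL) usually concern a fixed random augmentation. Adversarial perturbation based latent reconstruction (APLR) instead answers each encoder with its worst norm-bounded perturbation, and the $\ell_1$ norm was reported to work best. We ask which robust tasks the solutions of this game must represent, and how the answer depends on the norm. We prove that every optimal whitened encoder obeys a spectral-type bound on the total probe error, up to an additive term that counts lost tasks. With $N$ perturbations per sample, this term is $O(\log N)$. For small budgets in $\mathbb R^d$, its worst-case order is $\log d$ for $\ell_1$ and $d$ for $\ell_p$ with $p\ge2$. For $1<p<2$ it is $d^{2-2/p}$, up to a logarithm of the width. For every norm, the worst-case term is at least of the order of the Dvoretzky dimension of the dual norm, so $\ell_1$ is optimal among all norms up to a constant. Under $\ell_2$ perturbations, every optimal encoder can have near-chance probe accuracy on a robust task with as many as $d-1$ classes.

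## 1 Introduction

When two views of a sample come from a fixed augmentation, the best whitened encoder spans the leading eigenfunctions of a linear operator. A label that the augmentation rarely changes lies close to this span, so a linear probe recovers it [2, 4]. Chen, Tian and Lee [1] state such a guarantee for APLR. Its approximation term is $\alpha/(1-\lambda_{k+1})$, where $\alpha$ is an error rate under perturbation and $\lambda_i$ is the $i$-th Hirschfeld-Gebelein-Rényi (HGR) correlation between the views.

This analysis does not reach the adversarial game. The generator is deterministic, so one view is a function of the other, and $\lambda_{k+1}=1$ whenever the perturbed view takes at least $k+2$ values. The generator also moves with the encoder, so the objective is no longer a quadratic form. Finally, the analysis does not distinguish between norms, although [1, Appendix E] finds $\ell_1$ to be the best choice.

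We give a guarantee for the game itself, with matching lower bounds. A new effect appears because the encoder pays only for its most sensitive input direction. When many directions are equally sensitive, discarding a few nuisance features saves nothing, and a nearly invariant label is not worth including. The geometry of the perturbation ball determines how many tasks can be lost in this way.

## 2 Latent reconstruction against a best-responding generator

**Latent reconstruction** Let $x\sim P$ in $\mathbb R^d$ and let $|\cdot|$ be the Euclidean norm. A vector-valued function is *whitened* if it has mean zero and identity covariance under $P$. We make three idealizations of APLR:

- The two encoders coincide, as they do at a fixed point of the moving average.
- Whitening is imposed exactly, and on clean samples only.
- The generator is unrestricted.

If $\Delta(x)$ is the set of allowed perturbations, the population loss becomes

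$$\mathcal L(\psi)=\mathbb E\max_{\delta\in\Delta(x)}|\psi(x+\delta)-\psi(x)|^2.\tag{1}$$

For quantized data, $\Delta(x)$ is finite. An $\ell_1$ budget of $s$ levels allows at most $(2d+1)^s$ perturbations.

**Small budgets** For continuous data, let $\Delta(x)=\epsilon K$, where $K$ is the unit ball of a norm. We study the coefficient of $\epsilon^2$ in (1) as a loss in its own right:

$$\mathcal L(\psi)=\mathbb E\|\nabla\psi(x)\|_K^2,\qquad \|M\|_K:=\max_{v\in K}|Mv|,\tag{2}$$

where $\nabla\psi$ is the Jacobian. Both losses are defined for any output dimension.

**Adversarial training** Given a class $\mathcal F$ of scalar features, the value of the game at width $k$ is

$$V_k=\inf\{\mathcal L(\psi):\psi\in\mathcal F^k\text{ is whitened}\}.$$

## 3 Theoretical Analysis

A family of $m$ tasks is a whitened $f\in\mathcal F^m$. Its total probe error is

$$R(f\mid\psi)=\min_B\mathbb E|f-B^\top\psi|^2\in[0,m].$$

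For a label $y$ with $r$ equally likely classes, let $c_1,\dots,c_r\in\mathbb R^{r-1}$ be the regular simplex for which $c_y$ is whitened. Then $|c_i-c_j|^2=2r$ for $i\ne j$. Choosing the vertex nearest to $B^\top\psi$ is a linear probe, and it errs only when $|c_y-B^\top\psi|^2\ge r/2$. Hence, for any family $f$ of $r-1$ tasks, the linear probe classification error satisfies

$$\mathrm{Err}_\psi\le\frac4r\left(\mathbb E|f-c_y|^2+R(f\mid\psi)\right).\tag{3}$$

**Assumption 3.1** (Linear feature class). *$\mathcal F$ is a linear space of functions with finite variance and finite loss. It contains the constants, and $0<V_k<\infty$.*

This covers unrestricted encoders, as well as linear heads on a fixed backbone.

**Assumption 3.2** (Approximate optimality). *$\psi\in\mathcal F^k$ is whitened and $\mathcal L(\psi)\le V_k+\xi$.*

Throughout, $g$ is a standard Gaussian vector and $C,c$ are positive universal constants. The Dvoretzky dimension of the norm dual to $K$ is

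$$D(K)=\sup_{\|M\|_K\le1}\ \mathbb E\max_{v\in K}\langle g,Mv\rangle^2 .$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, every family $f$ of $m\le k$ tasks satisfies*

$$R(f\mid\psi)\le C\left(\frac{\mathcal L(f)+\xi}{V_k/k}+\kappa\right),\tag{4}$$

*where one may take*

- *(a) $\kappa=\log(2N)$ for loss (1) with $|\Delta(x)|\le N$;*
- *(b) $\kappa=\log(2d)$ for loss (2) with the $\ell_1$ norm;*
- *(c) $\kappa=q^2d^{2/q}\log(2k)$ for loss (2) with the $\ell_p$ norm, where $1<p<2$ and $1/p+1/q=1$;*
- *(d) $\kappa=\min\{d,\sqrt{kD(K)}\}$ for loss (2) with any norm.*

The first term compares the sensitivity of the tasks with the average cost of a learned feature. For a fixed augmentation it is the only term needed (Appendix A). The second term is the price of an adaptive generator. In (a), (b) and the first bound of (d), it does not grow with the width. The proof is in Appendix C.

For finite data, this restores an HGR guarantee. It holds for every admissible random augmentation at once, although training uses none of them.

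**Corollary 3.4.** *In case (a), let $P$ have finite support and let $\xi=0$. Suppose $c_y\in\mathcal F^{r-1}$ and $k\ge r-1$, and put $\alpha=\Pr[\exists\delta\in\Delta(x):y(x+\delta)\ne y(x)]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nontrivial HGR correlations of any pair $(x^1,x^2)$ with both marginals $P$ and $x^1-x^2\in\Delta(x^2)$. Then*

$$\mathrm{Err}_\psi\le C\left(\frac{\alpha}{1-\lambda_{\lceil k/2\rceil}}+\frac{\log(2N)}r\right).$$

The next theorem, proved in Appendix D, shows that the additive term in (4) is necessary even for unrestricted encoders.

**Theorem 3.5.** *Let $K$ be the unit ball of any norm on $\mathbb R^d$, let $0<\theta<1$, and let $2\le r\le c\theta^8D(K)$. There are a distribution $P$ with a density and a label with $r$ equally likely classes such that the following holds for loss (2), width $k=r$, and $\mathcal F$ the full Sobolev space $H^1(P)$.*

*(i) Minimizers exist. There is a family $f$ of $r-1$ tasks with $\mathbb E|f-c_y|^2\le\theta$ and $\mathcal L(f)\le\theta V_k$, for which every minimizer $\psi$ has*

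$$R(f\mid\psi)\ge(1-\theta)(r-1).$$

*(ii) If $d\ge d_0(r,\theta)$, one can also arrange that $\mathrm{Err}_\psi\ge1-1/r-\theta$ for every minimizer, even for affine probes.*

*For the Euclidean norm, both conclusions hold whenever $2\le r\le d-1$.*

## 4 Comparison of perturbation norms

Suppose (4) holds at all widths with some constant $C$ and some term $\kappa$. Applying Theorem 3.5(i) with $\theta=1/(8C+2)$ gives $\kappa\ge r/(8C)$, so $\kappa=\Omega(D(K))$. Table 1 combines this with the values of $D(K)$ in Appendix A.

Table 1: Order of the number of lost tasks for loss (2). Constants in the second row depend on $p$. The lower bounds are attained at width $k\asymp D(K)$.

| Norm | Upper bound | Lower bound |
|---|---|---|
| $\ell_1$ | $\log d$ | $\log d$ |
| $\ell_p$, $1<p<2$ | $d^{2-2/p}\log(2k)$ | $d^{2-2/p}$ |
| $\ell_p$, $2\le p\le\infty$ | $d$ | $d$ |
| any norm | $\sqrt{kD(K)}$ | $D(K)$ |

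Every norm has $D(K)\ge c\log d$, so no norm improves on $\ell_1$ by more than a constant factor. When $k=O(r)$, the additive term contributes $O(\sqrt{D(K)/r})$ to the error per task. Thus, for every norm, the number of classes at which the squared-error guarantee begins is of order $D(K)$.

This ranking concerns the additive term only, since the first term of (4) also depends on the norm. It agrees with the empirical preference in [1], but does not establish its cause.

## 5 Conclusions

Adversarial latent reconstruction represents robust tasks up to a number of exceptions set by the perturbation ball. In the worst case, $\ell_1$ makes this number smallest, while $\ell_2$ and $\ell_\infty$ make it largest. The results concern population near-minimizers, and the lower bounds concern the small-budget loss. Training dynamics, and the need for the factor $\log(2k)$ in case (c), remain open.

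## A Background

**Fixed augmentations** If the maximum in (1) is replaced by an average, the loss is a quadratic form. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues on centered functions. Then $V_k=\sum_{i\le k}\mu_i$. Expanding $f$ in eigenfunctions shows that a minimizer has $R(f\mid\psi)\le\mathcal L(f)/\mu_{k+1}\le k\mathcal L(f)/V_k$.

**Gaussian tools** Write $w(A)=\mathbb E\sup_{a\in A}|\langle g,a\rangle|$, with $w(\emptyset)=0$. The letter $\Gamma$ denotes a matrix of independent standard Gaussians. We use the following standard facts; see [14].

- **(G1)** $\operatorname{Var}F(g)\le\mathbb E|\nabla F(g)|^2$. If $F$ is $L$-Lipschitz, then $\|F(g)-\mathbb EF(g)\|_{L^4}\le CL$.
- **(G2)** A set of $N$ vectors of length at most $\rho$ has $w\le\rho\sqrt{2\log(2N)}$. For $\Gamma$ of size $k\times m$, $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt k+\sqrt m$.
- **(G3)** (Sudakov–Fernique) If one centered Gaussian process has smaller mean square increments than another, it has a smaller expected supremum.
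- **(G4)** (Sudakov) A set $A$ is covered by $\exp(Cw(A)^2/\rho^2)$ balls of radius $\rho$.
- **(G5)** [14, Theorem 11.1.5] For a seminorm $n\le|\cdot|$, we have $\mathbb E\sup_{a\in A}\big|n(\Gamma a)-|a|\,\mathbb En(g)\big|\le Cw(A)$.

**Dvoretzky dimension** Every $K$ satisfies $c\log d\le D(K)\le d$. The lower bound is the classical consequence of the Dvoretzky–Rogers lemma [15]. The upper bound holds because $MK$ lies in a unit ball of dimension at most $d$.

For the $\ell_p$ ball, the maximum in the definition of $D(K)$ is $\|M^\top g\|_q^2$, and the columns of $M$ have length at most one. Hence $D\le C\log(2d)$ for $p=1$, and $D\le q\,d^{2/q}$ for $1<p\le2$. Taking $M$ proportional to the identity gives $D\ge c\,d^{2/q}$ for $1<p\le2$, and $D\ge cd$ for $p\ge2$.

**Lemma A.1** (Dvoretzky–Milman). *If $0<\sigma<1$ and $1\le r\le c\sigma^2D(K)$, there is a linear map $T:\mathbb R^d\to\mathbb R^r$ with $B_2^r\subseteq TK\subseteq(1+\sigma)B_2^r$, where $B_2^r$ is the Euclidean unit ball.*

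*Proof.* Choose $\|M\|_K\le1$ such that $n(a)=\max_{v\in K}\langle a,Mv\rangle$ has $\mathbb En(g)^2\ge D/2$. By (G1), $\bar n=\mathbb En(g)\ge\sqrt{D/2-1}$. By (G5), some $\Gamma$ has $|n(\Gamma a)-\bar n|\le C\sqrt r$ for all unit $a\in\mathbb R^r$. Take $T=\Gamma^\top M/(\bar n-C\sqrt r)$ and compare support functions. ∎

## B Related methods

**Spectral guarantees** for fixed augmentations appear in [2], and [4] describes exactly which tasks the resulting eigenspace retains. The structure theorems of spectral clustering [7, 8] give the corresponding statement for cluster indicators. These arguments use an eigenbasis of a quadratic loss, which (1) and (2) do not have.

**Adversarial views** are learned under an $\ell_1$ budget in Viewmaker networks [3]. Their effect on competing features is studied in [6], with a theory for fixed noise in a linear model. The closest objective to ours is the worst-case alignment loss of ArCL [5]. That work bounds the variation of risk across transformations by the loss the encoder attains. We instead bound the probe error by the loss of the task, and determine the unavoidable remainder. The link between adversarial training and Jacobian operator norms appears in [12], and the Frobenius analogue of (2) is studied in [13].

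**Nonlinear spectral theory** contains the case $k=1$ of (1), which is the constant $\lambda_\infty$ of [9]. Gaussian projections with a loss logarithmic in the degree or edge size are used for vertex expansion and hypergraphs in [10, 11]. Gaussian space also supplies the hard instances in [10]. Both ideas inform our proofs. Those works obtain multiplicative approximations of optimal values, whereas (4) is an additive statement about the span of every near-minimizer. The dense fibers in Appendix D are adapted from high-contrast homogenization [17].

## C Proof of the main theorem

The proof is an exchange argument. We replace part of the encoder by the tasks and mix the displaced features back in at random. If much of the task variance was missed, whitening the result reduces the response to all the worst perturbations at once.

Write $\partial_{x,\delta}F$ for $F(x+\delta)-F(x)$ under loss (1), and for $\nabla F(x)\delta$ under loss (2). This is linear in $F$, and $\mathcal L(F)=\mathbb E\max_\delta|\partial_{x,\delta}F|^2$. For the $\ell_1$ norm, convexity lets us restrict $\delta$ to the $d$ coordinate vectors, and we do so.

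For a point $x$ and feature vectors $\phi,\chi$, put

$$U=\{(\partial_{x,\delta}\phi,\partial_{x,\delta}\chi)\}_\delta,\qquad U_h=\{(a,b)\in U:|a|^2\ge1-h\}.$$

Call $\kappa\ge1$ *admissible* if every such $U$ contained in the unit ball satisfies

$$w(\{b:(a,b)\in U_h\})\le\sqrt{\kappa h}\qquad\text{for all }h\ge\kappa/k.\tag{5}$$

For such $U$, we have $|b|\le\sqrt h$ on $U_h$. Any number larger than an admissible one is admissible.

**Lemma C.1.** *In each case of Theorem 3.3, a universal multiple of the stated $\kappa$ is admissible.*

*Proof.* Cases (a) and (b) follow from (G2). In the other cases, $U=\{(Av,Bv):v\in K\}$ for matrices with $\|A\|_K,\|B\|_K\le1$. Thus $w(AK),w(BK)\le\sqrt D$. Put $K_h=\{v\in K:|Av|^2\ge1-h\}$.

For (d), the set $BK_h$ has radius at most $\sqrt h$ and dimension at most $d$, so its width is at most $\sqrt{dh}$. Its width is also at most $\sqrt D$. This is at most $\sqrt{\kappa h}$ when $\kappa=\sqrt{kD}$ and $h\ge\kappa/k$.

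For (c), it suffices to treat $1/k\le h\le1$. The uniform convexity inequality of [16] states that

$$\|v+v'\|_p^2+(p-1)\|v-v'\|_p^2\le2\|v\|_p^2+2\|v'\|_p^2.$$

For $v,v'\in K_h$ we have $\|v+v'\|_p^2\ge|A(v+v')|^2\ge4-4h-|A(v-v')|^2$. Since $1/(p-1)\le q$,

$$\|v-v'\|_p^2\le q\left(4h+|A(v-v')|^2\right).\tag{6}$$

Suppose $E\subseteq K_h$ and $AE$ has diameter at most $\rho$, where $\rho\ge\sqrt h$. By (6), $E$ lies in a translate of $\sqrt{5q}\,\rho K$. By (G4), $E$ splits into at most $e^{CqD}$ parts whose images under $A$ have diameter at most $\rho/2$.

Start from $\rho=2$ and repeat until $\rho\le\sqrt h$. This splits $K_h$ into $J$ parts, with $\log J\le CqD\log(2k)$. By (6), each part lies in $v_i+\sqrt{5qh}\,K$ for some $v_i\in K_h$. Therefore

$$w(BK_h)\le\sqrt{2h\log(2J)}+\sqrt{5qhD}\le C\sqrt{hqD\log(2k)}.$$

Finally, $D\le q\,d^{2/q}$. ∎

**Lemma C.2** (Random mixing). *Let $\kappa$ be admissible and let $\phi\in\mathcal F^k$ be whitened. Let $\chi\in\mathcal F^m$, with $m\le k$, be centered and uncorrelated with $\phi$, with covariance $\Sigma\preceq I$. There is a universal $C_0\ge2$ such that, if $s=\operatorname{tr}\Sigma\ge C_0\kappa$, then*

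$$V_k\le\Big(1-\frac{s}{2048k}\Big)\mathcal L\big((\phi,\chi)\big).$$

*Proof.* Note that $\kappa\le s\le k$. Let $G=\Gamma/\sqrt k$ have size $k\times m$. The encoder

$$\psi_G=\left(I+\tfrac1{64}G\Sigma G^\top\right)^{-1/2}\left(\phi+\tfrac18G\chi\right)$$

is whitened. By (G2) and Markov's inequality, the event $\mathcal E=\{\|G\|_{\rm op}\le4\}$ has probability at least $1/2$.

Fix $x$ with $U\neq\{0\}$, and rescale $U$ to have radius one. For $(a,b)\in U$, let $h=1-|a|^2\ge|b|^2$, and let $F(a,b)$ be the corresponding rescaled value of $|\partial_{x,\delta}\psi_G|^2$. We use $(I+X)^{-1}\preceq I-X/2$ for $0\preceq X\preceq I$, and $|v+v'|^2\ge|v|^2/2-|v'|^2$. On $\mathcal E$, these give

$$
\begin{aligned}
F(a,b)&\le|a+\tfrac18Gb|^2-\tfrac1{128}\big|\Sigma^{1/2}G^\top(a+\tfrac18Gb)\big|^2\\
&\le|a|^2+\tfrac14a^\top Gb+\tfrac9{32}|b|^2-\tfrac1{256}|\Sigma^{1/2}G^\top a|^2\\
&\le1+\tfrac14\left[a^\top Gb-h\right]-\left[\tfrac h4+\tfrac1{256}|\Sigma^{1/2}G^\top a|^2\right].
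\end{aligned}\tag{7}
$$

Let $\mathcal A=\{a:(a,b)\in U\}$. Applying (5) with $h=1$ and with $\phi,\chi$ exchanged gives $w(\mathcal A)\le\sqrt\kappa$.

In the first step, we bound the first bracket in (7) from above. For $t\ge t_0:=\kappa/k$, put $S(t)=\sup_{U_t}|a^\top\Gamma b|$, with value zero if $U_t$ is empty. On the set $\{(a,\pm b):(a,b)\in U_t\}$,

$$\|ab^\top-a'b'^\top\|_F^2\le2t|a-a'|^2+2|b-b'|^2 .$$

Compare $a^\top\Gamma b$ with the process $\sqrt{2t}\langle g,a\rangle+\sqrt2\langle g',b\rangle$, where $g'$ is an independent standard Gaussian vector. By (G3) and (5), $\mathbb ES(t)\le2\sqrt{2\kappa t}$. The function $S(t)$ is $\sqrt t$-Lipschitz in $\Gamma$, so (G1) gives $\mathbb ES(t)^4\le C\kappa^2t^2$.

Put $t_j=2^jt_0$, and split $U$ according to $h\le t_0$ or $t_{j-1}<h\le t_j$. Since $(z-t)_+\le z^4/t^3$ for $z\ge0$,

$$\mathbb E\sup_U\left[a^\top Gb-h\right]_+\le\frac{\mathbb ES(t_0)}{\sqrt k}+\sum_{j\ge1}\frac{\mathbb ES(t_j)^4}{k^2t_{j-1}^3}\le\frac{C\kappa}k.\tag{8}$$

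In the second step, we bound the second bracket from below. Put

$$Z=\sup_{a\in\mathcal A}\Big||\Sigma^{1/2}\Gamma^\top a|-|a|\,\mathbb E|\Sigma^{1/2}g|\Big|.$$

By (G5), $\mathbb EZ\le C\sqrt\kappa$. By (G1), $\mathbb E|\Sigma^{1/2}g|\ge\sqrt{s-1}\ge\sqrt{s/2}$. If $h\le1/2$, then $|\Sigma^{1/2}\Gamma^\top a|\ge\sqrt s/2-Z$, so its square is at least $s/4-\sqrt sZ$. If $h>1/2$, the bracket is at least $1/8$. In both cases,

$$\tfrac h4+\tfrac1{256}|\Sigma^{1/2}G^\top a|^2\ge\frac{s}{1024k}-\frac{\sqrt sZ}{256k}.\tag{9}$$

Conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable. Hence (7)–(9) give

$$\mathbb E\Big[\sup_UF\,\Big|\,\mathcal E\Big]\le1-\frac s{1024k}+\frac{C(\kappa+\sqrt{s\kappa})}k\le1-\frac s{2048k}$$

once $C_0$ is large enough. Undo the rescaling and integrate over $x$. The event $\mathcal E$ does not depend on $x$, so this bounds $\mathbb E[\mathcal L(\psi_G)\mid\mathcal E]$, which is at least $V_k$. ∎

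*Proof of Theorem 3.3.* Enlarge $\kappa$ by a universal factor to make it admissible. Rotating $\psi$ or $f$ changes neither the losses nor $R$. By the singular value decomposition, we may therefore write $\psi=(\psi_0,u)$ with $u\in\mathcal F^m$ and

$$\mathbb E\,\psi_0f^\top=0,\qquad\mathbb E\,uf^\top=\Lambda,$$

where $\Lambda$ is diagonal and $0\preceq\Lambda\preceq I$. Put

$$\phi=(\psi_0,f),\qquad\chi=(u-\Lambda f)/\sqrt2.$$

Then $\phi$ is whitened, $\chi$ is uncorrelated with $\phi$, and $\Sigma=(I-\Lambda^2)/2$. In particular, $R(f\mid\psi)=m-\operatorname{tr}\Lambda^2=2s$.

For every $x$ and $\delta$ we have $|\partial\chi|^2\le|\partial u|^2+|\partial f|^2$. Thus $L:=\mathcal L((\phi,\chi))$ satisfies

$$V_k\le\mathcal L(\phi)\le L\le\mathcal L(\psi)+2\mathcal L(f)\le V_k+\xi+2\mathcal L(f).$$

If $s<C_0\kappa$, then (4) holds. Otherwise, Lemma C.2 gives

$$\frac{sV_k}{2048k}\le\frac{sL}{2048k}\le L-V_k\le\xi+2\mathcal L(f),$$

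and (4) holds again. ∎

*Proof of Corollary 3.4.* For whitened $\phi$, the definition of the multi-dimensional HGR correlation gives $\mathbb E\,\phi(x^1)^\top\phi(x^2)\le\sum_{i\le k}\lambda_i$. Hence

$$\mathcal L(\phi)\ge\mathbb E|\phi(x^1)-\phi(x^2)|^2\ge2\sum_{i\le k}(1-\lambda_i)\ge k(1-\lambda_{\lceil k/2\rceil}).$$

This bounds $V_k$ from below. Apply (3) and (4) to $f=c_y$, which has $\mathcal L(f)=2r\alpha$. ∎

## D Proof of the lower bound

We force the encoder to use only coordinates in which $K$ looks Euclidean. In those coordinates, $r$ Gaussian nuisance features cost almost the same as one.

### D.1 The distribution

Put $\beta=\theta/4$, and fix $0<\sigma\le\theta^4/800$. Suppose that $r\le d-1$ and that a map $T$ as in Lemma A.1 exists. We choose $\sigma$ at the end.

Let $z=Tx$. Choose $e\in\ker T$ of norm one, and a linear functional $t$ of dual norm one with $t(e)=1$. Complete $(z,t)$ to linear coordinates $(z,u,t)$ with $u(e)=0$. Then:

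- $\|\nabla F\|_K\ge|\partial_tF|$, with equality if $F$ depends only on $t$.
- If $F$ depends only on $z$, then $\|\nabla_zF\|_{\rm op}\le\|\nabla F\|_K\le(1+\sigma)\|\nabla_zF\|_{\rm op}$.

The data lie in the slab $0<t<r$, with label $y=\lceil t\rceil$. The $j$-th *core* is the region $j-1+\sigma/2<t<j-\sigma/2$. Define two measures:

- Under the probability measure $\nu_0$, the vector $(z,u)$ is standard Gaussian, and $t$ is independent and uniform on the cores.
- The measure $\nu_1$ lives on the rest of the slab. It is the product of the same Gaussian law and $(\beta\sigma/r^2)\,dt$.

Their sum $\nu=\nu_0+\nu_1$ has mass at most $1+\sigma^2$.

Let $W$ be the indicator of the balls of radius $\sigma/4$ around the points of $\mathbb Z^r$, scaled to have mean one over a period. For $0<\tau<1$, put $W_\tau=W(z/\tau)$ and

$$P_\tau=\frac{W_\tau\,\nu_0+\tau\nu}{Z_\tau},$$

where $Z_\tau$ normalizes the mass. Under $P_\tau$, the label is uniform and independent of $z$.

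All limits below are taken as $\tau\to0$, with the other parameters fixed. The functions $W_\tau$ are uniformly bounded and converge weak-$*$ to $1$. Hence $Z_\tau\to1$, and

$$F_\tau\to F\text{ in }L^1(\nu)\quad\Longrightarrow\quad\lim\int F_\tau\,dP_\tau=\lim\int F_\tau W_\tau\,d\nu_0=\int F\,d\nu_0.\tag{10}$$

For fixed $\tau$, both $P_\tau$ and $\nu$ are bounded above and below by multiples of Gaussian measure times Lebesgue measure on $(0,r)$. Thus $H^1(P_\tau)=H^1(\nu)$. Expansion in Hermite polynomials and cosines shows that this space satisfies a Poincaré inequality and embeds compactly in $L^2(\nu)$. The loss is convex and continuous, hence weakly lower semicontinuous, so minimizers exist.

### D.2 The costs of the nuisance and of the label

Define $H:\mathbb R^r\to\mathbb R^r$ radially about each lattice point. It collapses the ball of radius $\sigma/4$ to its center, maps radii in $[\sigma/4,1/2]$ linearly onto $[0,1/2]$, and is the identity elsewhere. Its Lipschitz constant is at most $1/(1-\sigma/2)\le1+\sigma$.

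The encoder $\tau H(z/\tau)$ has zero Jacobian wherever $W_\tau>0$, and it is within $\tau$ of $z$. By (10), its mean and covariance tend to $0$ and $I$. Whitening it shows that

$$\limsup V_r/\tau\le(1+\sigma)^4(1+\sigma^2)\le1+6\sigma.\tag{11}$$

Let $f_0(t)$ equal $c_j$ on the $j$-th core, interpolate linearly between cores, and be constant on the two end pieces. Then

$$\int\|\nabla f_0\|_K^2\,d\nu_1=(r-1)\cdot\frac{2r}{\sigma^2}\cdot\frac{\beta\sigma^2}{r^2}\le2\beta.$$

By (10), the whitened version $f_\tau$ of $f_0$ satisfies

$$\mathbb E_{P_\tau}|f_\tau-c_y|^2\to0,\qquad\limsup\mathcal L(f_\tau)/\tau\le\theta/2.\tag{12}$$

### D.3 Limits of minimizers

Take any sequence $\tau\to0$ and any minimizers $\psi_\tau$. By (11), the quantity

$$\int\|\nabla\psi_\tau\|_K^2\,d\nu+\frac1\tau\int W_\tau\|\nabla\psi_\tau\|_K^2\,d\nu_0=\frac{Z_\tau V_r}\tau\tag{13}$$

is bounded. By the Poincaré inequality, $\psi_\tau$ minus its $\nu$-average is bounded in $H^1(\nu)$. The averages are bounded too, since $\mathbb E_{P_\tau}\psi_\tau=0$ and $dP_\tau/d\nu$ is uniformly bounded. A subsequence therefore converges weakly in $H^1(\nu)$ and strongly in $L^2(\nu)$ to some $\psi$. By (10), $\psi$ is whitened under $\nu_0$.

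Let $\Pi$ be conditional expectation given $(z,y)$ under $\nu_0$. Apply the Poincaré inequality in $(u,t)$ on each core, for fixed $z$. Since $W_\tau$ depends only on $z$, (13) gives

$$\int W_\tau|\psi_\tau-\Pi\psi_\tau|^2\,d\nu_0=O(\tau).$$

By (10), $\psi=\Pi\psi$ on the cores. Thus $\psi$ equals a function $\psi_j(z)$ on the $j$-th core.

Apply lower semicontinuity to the first integral in (13), and the Cauchy–Schwarz inequality in $t$ between adjacent cores. With expectations over standard Gaussian $z$, we obtain

$$\frac1r\sum_{j=1}^r\mathbb E\|\nabla_z\psi_j\|_{\rm op}^2+\frac\beta{r^2}\sum_{j<r}\mathbb E|\psi_{j+1}-\psi_j|^2\le\liminf\frac{V_r}\tau\le1+6\sigma.\tag{14}$$

The $r$ class means $m_j=\mathbb E\psi_j\in\mathbb R^r$ sum to zero, so some unit vector $a$ is orthogonal to all of them. By (G1), the first term in (14) is at least $\frac1r\sum_j\mathbb E\langle a,\psi_j\rangle^2=1$. Consequently,

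$$\liminf\frac{V_r}\tau\ge1,\qquad\frac1r\sum_{j<r}\mathbb E|\psi_{j+1}-\psi_j|^2\le\frac{6\sigma r}\beta.\tag{15}$$

With (12), this gives $\mathcal L(f_\tau)\le\theta V_r$ eventually along the subsequence.

### D.4 Squared error

Let $Q_{ij}=\langle m_i,m_j\rangle/r$. Whitening gives $0\preceq Q\preceq I$ and $Q\mathbf 1=0$. Since $\langle c_i,c_j\rangle=r\delta_{ij}-1$, (10) gives

$$R(f_\tau\mid\psi_\tau)=r-1-\|\mathbb E_{P_\tau}\psi_\tau f_\tau^\top\|_F^2\ \longrightarrow\ r-1-\operatorname{tr}Q.$$

Let $L$ be the Laplacian of the path on $r$ vertices. By (15) and Jensen's inequality, $\operatorname{tr}(LQ)\le6\sigma r/\beta$. The nonzero eigenvalues of $L$ are $4\sin^2(\pi i/2r)\ge4i^2/r^2$, for $1\le i<r$.

Compute $\operatorname{tr}Q$ in an eigenbasis of $L$. Each index $1\le i\le\theta r/4$ contributes at most one, and the larger indices have eigenvalue at least $\theta^2/4$. Thus

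$$\operatorname{tr}Q\le\frac{\theta r}4+\frac{24\sigma r}{\beta\theta^2}\le0.37\,\theta r<\theta(r-1).$$

So the inequality in (i) holds eventually along the subsequence.

### D.5 Classification error

Let $\bar\psi=\frac1r\sum_j\psi_j$. In this paragraph, $o(1)$ denotes a quantity bounded in terms of $r,\theta,\sigma$ alone that tends to zero with $\sigma$. By (15), $\mathbb E|\psi_j-\bar\psi|^2=o(1)$ for all $j$. Hence $\bar\psi$ is centered with covariance $I+o(1)$. By (14) and convexity, each coordinate $F$ of $\bar\psi$ has $\mathbb E|\nabla F|^2\le1+6\sigma$. The Hermite expansion shows that the squared $L^2$ distance from $F$ to its linear part is at most $\mathbb E|\nabla F|^2-\operatorname{Var}F=o(1)$. The linear part $Mz$ of $\bar\psi$ thus has $MM^\top=I+o(1)$. Taking the orthogonal factor $O$ in the polar decomposition of $M$, we get

$$\int|\psi-Oz|^2\,d\nu_0\le\omega(r,\theta,\sigma),\qquad\lim_{\sigma\to0}\omega(r,\theta,\sigma)=0.$$

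Any affine probe applied to $Oz$ has accuracy exactly $1/r$ under $P_\tau$, because $z$ is independent of $y$. With a fixed tie-breaking rule, its prediction is determined by the position of its input relative to at most $r^2/2$ hyperplanes. For any $\rho>0$, its predictions on $\psi_\tau$ and on $Oz$ agree unless $|\psi_\tau-Oz|>\rho$ or $Oz$ is within $\rho$ of one of these hyperplanes.

The $\rho$-neighborhood of a hyperplane has Gaussian measure at most $\rho$. By (10), the law of $z$ converges weakly to the Gaussian, and such convergence is uniform over half-spaces. The best accuracy of an affine probe on $\psi_\tau$ therefore has limit superior at most

$$\frac1r+\frac\omega{\rho^2}+\frac{r^2\rho}2.$$

Take $\rho=\theta/r^2$. If $\sigma$ is small enough that $\omega\le\theta\rho^2/4$, this is less than $1/r+\theta$.

### D.6 Choice of parameters

Every sequence of minimizers with $\tau\to0$ has a subsequence along which the required inequalities eventually hold. They therefore hold for all minimizers once $\tau$ is small enough.

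For (i), take $\sigma=\theta^4/800$. Lemma A.1 supplies $T$ when $r\le c\theta^8D(K)$, and $r\le d-1$ because $D(K)\le d$. For (ii), take the smaller value $\sigma=\sigma(r,\theta)$ required in D.5. Since $D(K)\ge c\log d$, Lemma A.1 applies for $d\ge d_0(r,\theta)$. For the Euclidean norm and $r\le d-1$, a coordinate projection serves as $T$ for every $\sigma$. This proves Theorem 3.5. ∎
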